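\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\title{Forgetting and Chaos in Nonsmooth Stochastic Approximation with Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Constant step-size stochastic approximation under Markovian sampling reaches a small neighborhood of its target whenever the update is Lipschitz and its steady-state version is strongly monotone. We study a finer question: \textit{If the noise excites every direction, do two runs that read the same data merge?} We prove that they do, on every finite ergodic chain and for all small step-sizes, if near the target the update is piecewise smooth, a difference of convex functions, or semialgebraic. No projection is needed, and the rate is arbitrarily close to that guaranteed for the steady-state dynamics. For piecewise smooth updates the noise only has to cross the kinks, and a Q-learning example shows that this condition cannot be dropped. For general Lipschitz updates, the answer is no. We construct an everywhere differentiable update in two dimensions, with steady-state direction $-\theta$, isotropic noise, and data that mix exactly in two steps. Along a sequence of step-sizes tending to zero, any two distinct runs of this update almost surely fail to merge.
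\end{abstract}

\section{Introduction}
Temporal-difference (TD) learning and Q-learning adjust a parameter using transitions observed along one trajectory of a Markov chain. Both are instances of the stochastic approximation (SA) recursion
\begin{equation}\label{eq:SA}
\theta_{t+1}=\theta_t+\alpha g(\theta_t;X_t),
\end{equation}
where $\alpha>0$ is a step-size and $\{X_t\}$ is the chain of data tuples. Mitra~\cite{mitra} gave a short inductive analysis of \eqref{eq:SA} that uses two properties of the update: $g$ is Lipschitz, and its steady-state average $\bar g$ pulls towards a root $\theta^*$. They suffice to bring the mean-square error down to order $\alpha$, up to a mixing-time factor. The Markovian noise enters that analysis as a small additive disturbance. Such a bound leaves open what the disturbance does \emph{inside} the final neighborhood. The most basic property one could hope for is \emph{forgetting}: two runs with different initial parameters and the same data should approach each other.

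\textbf{Related Work.} Mean-square bounds under Markovian sampling appear in~\cite{bhandari,srikant,chen,mitra}. Forgetting is the standard route to a unique stationary law for the iterates. It has been established for stochastic gradient descent with i.i.d.\ data~\cite{ddb}, for Markovian linear SA~\cite{huolin}, and for tabular Q-learning~\cite{zhangQ}. The closest work to ours is that of Huo, Zhang, Chen, and Xie~\cite{huo}, who treat nonlinear Markovian SA with three bounded derivatives. Their coupling argument uses either a projection step or an asymptotically linear update, and they leave its general unprojected version open. They also prove ergodicity without projection, at an unspecified rate, when there is additional noise with an everywhere positive density. Recently, Zhang and Xie~\cite{zhangSS} described the steady state of nonsmooth Markovian SA at the scale $\sqrt{\alpha}$ as $\alpha\to0$. Forgetting concerns all finer scales at a fixed step-size.

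Updates in reinforcement learning often have kinks, and in a finite model their noise has no density. One may still expect noise that is non-degenerate, in the sense of the central limit theorem, to average out the roughness of the update. \emph{Is non-degenerate noise enough to make a Lipschitz, strongly monotone SA scheme forget?}

\textbf{Our Contribution.} We show that it is enough for the usual kinds of nonsmoothness, and that it is not enough in general.

For the positive part, we introduce a condition at the single point $\theta^*$, which we call \emph{flatness}. It asks that the Jacobian of the update be nearly constant around a point perturbed by a Gaussian with the long-run covariance of the noise. Theorem~\ref{thm:main} shows that flat updates forget exponentially fast in any prescribed moment, and Theorem~\ref{thm:stat} deduces a unique stationary law. Continuously differentiable updates are flat for any noise. For finite chains, this removes both the projection and the higher derivatives from the coupling result of~\cite{huo}. With non-degenerate noise, piecewise smooth, difference-of-convex, and semialgebraic updates are flat too. To our knowledge, no forgetting result covered these classes on arbitrary finite ergodic chains.

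For the negative part, Theorem~\ref{thm:chaos} exhibits one Lipschitz update with non-degenerate noise for which no two distinct runs merge, at arbitrarily small step-sizes. The mechanism is arithmetic. Noise with finitely many values acts almost trivially on suitably chosen high frequencies, and a chaotic flow can be placed on those frequencies.

\textbf{Motivation and Applications.} Bias expansions and extrapolation schemes for constant step-sizes~\cite{ddb,huolin,zhangQ,huo} start from the uniqueness of the stationary law. Forgetting is also the simplest form of the robustness that motivates~\cite{mitra}. If one update is delayed, rounded, or corrupted, then the perturbed and unperturbed runs subsequently read the same data from different parameters. Our results address whether that error dies out.

\section{Background on Markovian Stochastic Approximation}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $B(\theta,\rho)$ for an open ball. The update is a map $g:\R^d\times\mathcal X\to\R^d$, and $\E_x$ denotes expectation given $X_0=x$.

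\begin{assumption}\label{a:chain}
The chain $\{X_t\}$ is irreducible and aperiodic on a finite set $\mathcal X$.
\end{assumption}
Let $P$ be its transition matrix and $\pi$ its stationary distribution. The steady-state direction is $\bar g(\theta)\triangleq\sum_x\pi(x)g(\theta;x)$.

\begin{assumption}\label{a:lip}
For each $x\in\mathcal X$, the map $g(\cdot\,;x)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:mono}
There are a root $\theta^*$ of $\bar g$ and $\beta>0$ such that
\[
\text{(i)}\ \ \langle\theta-\theta^*,\bar g(\theta)\rangle\le-\beta\|\theta-\theta^*\|^2\ \ \forall\theta,
\qquad
\text{(ii)}\ \ \limsup_{\substack{\theta,\theta'\to\theta^*\\ \theta\ne\theta'}}
\frac{\langle\theta-\theta',\bar g(\theta)-\bar g(\theta')\rangle}{\|\theta-\theta'\|^2}\le-\beta .
\]
\end{assumption}

Apart from part (ii), these are the hypotheses of~\cite[Theorem 4]{mitra}. Part (ii) follows from part (i) if $\bar g$ is $C^1$ near $\theta^*$. Both parts follow from the two-point strong monotonicity assumed in~\cite{huo}. Note that $\beta\le L$.

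By the central limit theorem for finite ergodic chains~\cite[Chapter 17]{meyn}, there is a matrix $\Gamma\succeq0$ such that, from every initial state,
\begin{equation}\label{eq:clt}
\frac1{\sqrt m}\sum_{t=0}^{m-1}g(\theta^*;X_t)\ \Rightarrow\ G\sim\mathcal N(0,\Gamma).
\end{equation}
We call the noise \emph{non-degenerate} if $\Gamma\succ0$. To measure how far a Lipschitz map $f$ is from being affine on a ball, define
\[
\osc_f(\theta,\rho)\triangleq\min_{A\ \text{linear}}\operatorname{Lip}\big(f-A;\,B(\theta,\rho)\big)
=\min_{A}\ \operatorname*{ess\,sup}_{B(\theta,\rho)}\|\nabla f-A\| .
\]
This quantity is subadditive in $f$ and monotone under inclusion of balls.

\begin{definition}\label{def:flat}
A map $f$ that is Lipschitz near $\theta^*$ is \emph{flat} if, for all points $z_k\to\theta^*$ and all positive numbers $\rho_k\to0$ and $\delta_k\to0$,
\[
\osc_f(z_k+\rho_kG,\ \delta_k\rho_k)\to0\quad\text{in probability, where }G\sim\mathcal N(0,\Gamma).
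\]
\end{definition}

\begin{assumption}\label{a:flat}
For each $x\in\mathcal X$, the map $g(\cdot\,;x)$ is flat.
\end{assumption}

The definition allows $\Gamma$ to be singular. We verify it for several classes of updates in Section~\ref{sec:app}.

\section{Convergence Analysis}\label{sec:analysis}
Throughout this section, Assumptions~\ref{a:chain}--\ref{a:flat} hold, $\alpha L\le1/2$, and coordinates are chosen so that $\theta^*=0$. Constants in $O(\cdot)$ may depend on the problem and on parameters already fixed, but not on $\alpha$ or the initial conditions. We abbreviate $\osc\triangleq\max_x\osc_{g(\cdot;x)}$, so that $\osc\le L$.

Fix $\sigma\ge1$ with $\|g(\theta;x)\|\le L(\|\theta\|+\sigma)$ for all $\theta$ and $x$. Let $\{\theta_t\}$ and $\{\theta_t'\}$ be two runs of \eqref{eq:SA} on the same data, and put $\Delta_t\triangleq\theta_t-\theta'_t$. The update rule gives
\begin{equation}\label{eq:basic}
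\|\theta_t-\theta_0\|\le(e^{\alpha Lt}-1)(\|\theta_0\|+\sigma),
\qquad
\|\Delta_{t+1}-\Delta_t\|\le\alpha L\|\Delta_t\| .
\end{equation}
Thus distinct runs stay distinct, and the increments of $D_t\triangleq\log\|\Delta_t\|$ lie in $[-2\alpha L,\alpha L]$. Expanding $\|\Delta_{t+1}\|^2$ and using $\log(1+y)\le y$, we obtain our main recursion:
\begin{equation}\label{eq:main}
\boxed{\;D_{t+1}\le D_t+\alpha\,\underbrace{\frac{\langle\Delta_t,\,g(\theta_t;X_t)-g(\theta'_t;X_t)\rangle}{\|\Delta_t\|^2}}_{\psi_t}+\frac{\alpha^2L^2}{2}.\;}
\end{equation}

We would like to replace $g$ by $\bar g$ in $\psi_t$. The usual method is to condition on the iterates a few steps earlier. However, those iterates differ from the current ones by order $\alpha$, which eventually exceeds $\|\Delta_t\|$, and a difference quotient of a Lipschitz map can change by order $L$ over that distance. This obstacle is discussed in~\cite[Section 3]{huo}, where it is overcome by Taylor expansion. We instead look back twice. An earlier stretch of data carries the iterate to a place where $g$ is nearly affine, and a later stretch lets the chain mix. The first lemma handles the earlier stretch.

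\begin{lemma}\label{lem:escape}
For all $\eta,K>0$, there are an integer $m$ and $r>0$ such that, for all sufficiently small $\alpha$,
\[
\E_x[\osc(\theta_m,K\alpha)]\le\eta\qquad\text{for all }x\in\mathcal X\text{ and }\|\theta_0\|\le r .
\]
\end{lemma}
\begin{proof}
Suppose not. Then for every $m$ there are a step-size $\alpha_m\le m^{-2}$, an initial point $z_m$ with $\|z_m\|\le1/m$, and an initial state for which the expectation exceeds $\eta$. By \eqref{eq:basic}, this run has $\|\theta_t\|=O(1/m)$ for $t\le m$. Therefore, with constants independent of $m$,
\[
\theta_m=z_m+\alpha_m\sum_{t=0}^{m-1}g(0;X_t)+O(\alpha_m).
\]
Put $\rho_m=\alpha_m\sqrt m$ and $G_m=(\theta_m-z_m)/\rho_m$. Since there are finitely many initial states, \eqref{eq:clt} gives $G_m\Rightarrow G$. By Skorokhod's representation we may assume $G_m\to G$ almost surely. There are then deterministic $\delta_m\to0$ such that $\|G_m-G\|+K/\sqrt m\le\delta_m$ with probability tending to one. On this event,
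\[
B(\theta_m,K\alpha_m)\subset B(z_m+\rho_mG,\ \delta_m\rho_m).
\]
Flatness now gives $\osc(\theta_m,K\alpha_m)\to0$ in probability. As $\osc\le L$, the expectation tends to zero, a contradiction.
\end{proof}

Next, we add the later stretch and obtain contraction near the root.

\begin{lemma}\label{lem:local}
For every $\eta>0$, there are an integer $n$ and $r\in(0,1)$ such that, for all sufficiently small $\alpha$,
\[
\E_x[D_{n+1}-D_n]\le-\alpha(\beta-\eta)\qquad\text{for all }x\in\mathcal X,\ \|\theta_0\|\le r,\ 0<\|\Delta_0\|\le\alpha .
\]
\end{lemma}
\begin{proof}
Put $\eta'=\eta/6$. Choose $k$ with $\max_x\|P^k(x,\cdot)-\pi\|_1\le\eta'/L$. Choose $r_0\le1$ such that the quotient in Assumption~\ref{a:mono}(ii) is at most $-\beta+\eta'$ on $B(0,r_0)$. Apply Lemma~\ref{lem:escape} with $\eta'$ and $K=2kL\sigma+3$, reduce $r$ so that $r\le r_0/2$, and set $n=m+k$.

For small $\alpha$, \eqref{eq:basic} gives $\|\theta_t\|\le3r_0/4$ and $\|\Delta_t\|\le2\alpha$ for $t\le n$. Each of these steps moves $\theta_t$ by at most $2\alpha L\sigma$. Hence the ball $\mathcal B=B(\theta_m,K\alpha)$ contains $\theta_n$ and $\theta'_n$, and it lies in $B(0,r_0)$ when $\alpha$ is small.

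Condition on $X_0,\dots,X_m$, and write $h=\osc(\theta_m,K\alpha)$. Choose matrices $A_y$, $y\in\mathcal X$, such that $g(\cdot\,;y)-A_y$ is $h$-Lipschitz on $\mathcal B$. Then $\|A_y\|\le2L$. With $\bar A=\sum_y\pi(y)A_y$, the map $\bar g-\bar A$ is also $h$-Lipschitz on $\mathcal B$, so
\[
\langle v,\bar Av\rangle\le-\beta+\eta'+h\qquad\text{for every unit vector }v .
\]
The directions $v_t=\Delta_t/\|\Delta_t\|$ satisfy $\|v_n-v_m\|=O(\alpha)$ by \eqref{eq:basic}. It follows that $\psi_n\le\langle v_m,A_{X_n}v_m\rangle+h+O(\alpha)$. By the choice of $k$,
\[
\E_x[\psi_n\mid X_0,\dots,X_m]\le-\beta+3\eta'+2h+O(\alpha).
\]
Since $\E_x[h]\le\eta'$, we get $\E_x[\psi_n]\le-\beta+5\eta'+O(\alpha)$. The claim follows from \eqref{eq:main}.
\end{proof}

Far from the root, the update is only Lipschitz and the runs may separate. There, however, the iterate drifts inwards. We use this drift to pay for the separation, by defining
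\[
w(\theta)\triangleq\tfrac12\log(r^2+\|\theta\|^2),\qquad q\triangleq10L/\beta,\qquad \Lambda_t\triangleq D_t+q\,w(\theta_t).
\]

\begin{lemma}\label{lem:global}
Let $\eta\in(0,\beta)$, and take $n,r$ from Lemma~\ref{lem:local}. There is an integer $N$ such that, for all sufficiently small $\alpha$, all $x$ and $\theta_0$, and $0<\|\Delta_0\|\le\alpha/2$,
\[
|\Lambda_N-\Lambda_0|=O(\alpha)\ \text{ on every sample path},\qquad \E_x[\Lambda_N-\Lambda_0]\le-\alpha N(\beta-3\eta).
\]
\end{lemma}
\begin{proof}
Let $T=\max_x\sum_{t\ge0}\|P^t(x,\cdot)-\pi\|_1$, which is finite by Assumption~\ref{a:chain}. Choose $N\ge n$ with
\begin{equation}\label{eq:N}
\eta N\ge2Ln+qTL(1+\sigma/r).
\end{equation}
The function $a(\theta)=(r^2+\|\theta\|^2)^{1/2}$ is $1$-Lipschitz, and $\|\nabla w\|\le1/a$, $\|\nabla^2w\|\le1/a^2$. By \eqref{eq:basic}, $\|\theta_t-\theta_0\|=O(\alpha)\,a(\theta_0)$ for $t\le N$. Taylor's formula therefore gives, uniformly in $\theta_0$,
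\[
w(\theta_N)-w(\theta_0)=\alpha\sum_{t=0}^{N-1}\frac{\langle\theta_0,g(\theta_0;X_t)\rangle}{r^2+\|\theta_0\|^2}+O(\alpha^2).
\]
Each summand is at most $L(1+\sigma/r)$ in absolute value. Together with $|D_N-D_0|\le2\alpha LN$, this proves the first claim. Assumption~\ref{a:mono}(i) also yields
\begin{equation}\label{eq:w}
\E_x[w(\theta_N)-w(\theta_0)]\le-\alpha N\beta\,\frac{\|\theta_0\|^2}{r^2+\|\theta_0\|^2}+\alpha TL(1+\sigma/r)+O(\alpha^2).
\end{equation}

Suppose first that $\|\theta_0\|\le r/2$. For small $\alpha$, we have $\|\theta_t\|\le r$ and $\|\Delta_t\|\le\alpha$ for all $t\le N$. By the Markov property, Lemma~\ref{lem:local} applies to every increment of $D_t$ after the first $n$. Thus
\[
\E_x[D_N-D_0]\le-\alpha N(\beta-\eta)+2\alpha Ln .
\]
Suppose next that $\|\theta_0\|>r/2$. The fraction in \eqref{eq:w} is then at least $1/5$, so $q$ times the first term of \eqref{eq:w} is at most $-2\alpha NL$. Adding $D_N-D_0\le\alpha NL$ leaves at most $-\alpha N\beta$.

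In both cases, \eqref{eq:N} and \eqref{eq:w} give $\E_x[\Lambda_N-\Lambda_0]\le-\alpha N(\beta-2\eta)+O(\alpha^2)$.
\end{proof}

We can now prove that the recursion forgets.

\begin{theorem}[\textbf{Forgetting}]\label{thm:main}
Suppose Assumptions~\ref{a:chain}--\ref{a:flat} hold, and let $\beta'\in(0,\beta)$ and $p\ge1$. There are $\alpha_0,C>0$ such that, for all $\alpha\le\alpha_0$, all $x,\theta_0,\theta_0'$, and all $t\ge0$,
\[
\big(\E_x\|\theta_t-\theta_t'\|^p\big)^{1/p}\le C\big(1+\|\theta_0-\theta^*\|+\|\theta'_0-\theta^*\|\big)^{10L/\beta}\,e^{-\alpha\beta't}\,\|\theta_0-\theta'_0\| .
\]
In particular, $\theta_t-\theta'_t\to0$ almost surely.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:global} with $\eta=(\beta-\beta')/4$. For small $\alpha$, and whenever $0<\|\Delta_0\|\le\alpha/2$,
\begin{equation}\label{eq:block}
\E_x\big[e^{p(\Lambda_N-\Lambda_0)}\big]\le1-p\alpha N(\beta-3\eta)+O(\alpha^2)\le e^{-p\alpha\beta'N}.
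\end{equation}
Fix $t$, and suppose first that $0<\|\Delta_0\|\le\frac\alpha2e^{-\alpha Lt}$. Then $\|\Delta_s\|\le\alpha/2$ for all $s\le t$, so we may iterate \eqref{eq:block} over $\lfloor t/N\rfloor$ blocks. The remaining steps cost a factor of at most $e^{2\alpha LN}\le2$. Since $e^{qw}\ge r^q$,
\[
\big(\E_x\|\Delta_t\|^p\big)^{1/p}\le2\big(1+\|\theta_0\|^2/r^2\big)^{q/2}e^{-\alpha\beta't}\|\Delta_0\| .
\]
For general initial points, divide the segment between them into pieces of length at most $\frac\alpha2e^{-\alpha Lt}$. Start a run at every division point, using the same data, and add the resulting bounds by Minkowski's inequality. The almost sure claim follows because the bound is summable in $t$.
\end{proof}

The long-run law of the iterates is now easy to identify.

\begin{theorem}[\textbf{Unique Steady State}]\label{thm:stat}
In the setting of Theorem~\ref{thm:main}, the chain $(\theta_t,X_t)$ has a unique stationary law for each $\alpha\le\alpha_0$. If the data are stationary, there is a stationary solution $\{\vartheta_t\}$ of \eqref{eq:SA} such that
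\[
\big(\E\|\theta_t-\vartheta_t\|^p\big)^{1/p}\le C'(1+\|\theta_0-\theta^*\|)^{1+10L/\beta}\,e^{-\alpha\beta't},
\]
where $C'$ does not depend on $\alpha$, $t$, or $\theta_0$.
\end{theorem}
\begin{proof}
Extend the stationary data to negative times, and let $\theta^{(j)}$ be the run started at $\theta^*=0$ at time $-j$. At that time, $\theta^{(j+1)}$ equals $\alpha g(0;X_{-j-1})$. Conditioning on the data up to time $-j$ and applying Theorem~\ref{thm:main} gives
\[
\big(\E\|\theta^{(j+1)}_t-\theta^{(j)}_t\|^p\big)^{1/p}=O\big(\alpha e^{-\alpha\beta'(t+j)}\big).
\]
Hence $\theta_t^{(j)}$ converges in $L^p$ to a limit $\vartheta_t$, whose $L^p$ distance from $\theta^{(0)}_t$ is $O(e^{-\alpha\beta't})$. The limit solves \eqref{eq:SA} and is a time-invariant function of the past data, so $(\vartheta_t,X_t)$ is stationary. Comparing $\theta_t$ with $\theta_t^{(0)}$ proves the bound.

Any two stationary laws have data marginal $\pi$, so they can be coupled to use the same data. By Theorem~\ref{thm:main}, the coupled runs merge almost surely. The two laws are therefore equal.
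\end{proof}

\begin{remark}
The exponent cannot be improved beyond $\beta$, as $g(\theta;x)=-\beta\theta$ shows. Unlike the step-size condition in~\cite{huo}, our $\alpha_0$ is not explicit. Remark~\ref{rem:uniform} shows that it must depend on finer information about $g$ than the mean-square bounds of~\cite{mitra} use.
\end{remark}

\textbf{Comments on our analysis.} Conditioning on the past to exploit mixing is taken from~\cite{bhandari,srikant,mitra}. Weighting a distance by a Lyapunov function is familiar from Harris-type theorems~\cite{hms}, and the backward iteration in Theorem~\ref{thm:stat} is standard. The additional ingredient is Lemma~\ref{lem:escape}. It uses only weak convergence to a Gaussian, and so it applies even though each iterate takes finitely many values.

\section{Applications and Limits of our Analysis}\label{sec:app}
We first identify flat updates. We then show that neither regularity of the update nor non-degeneracy of the noise can simply be discarded.

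\medskip
$\bullet$ \textbf{Nonsmooth Stochastic Approximation.} Flat functions form a vector space, and a vector-valued map is flat if its coordinates are. Assumption~\ref{a:flat} therefore holds if each coordinate of each $g(\cdot\,;x)$ is a linear combination of the functions below.

\begin{lemma}\label{lem:classes}
Let $f$ be real-valued and Lipschitz near $\theta^*$. It is flat in each of the following cases.
\begin{enumerate}
\item[(a)] Near $\theta^*$, we have $f(\theta)\in\{f_1(\theta),\dots,f_J(\theta)\}$ for $C^1$ functions $f_i$, and each vector $n_{ij}=\nabla f_i(\theta^*)-\nabla f_j(\theta^*)$ is either zero or satisfies $\Gamma n_{ij}\neq0$.
\item[(b)] The function $f$ is convex near $\theta^*$, and $\Gamma\succ0$.
\item[(c)] The function $f$ is semialgebraic near $\theta^*$, and $\Gamma\succ0$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix. Case (a) with $J=1$ places no condition on the noise. Thus, for updates that are $C^1$ near the root, the hypotheses of~\cite[Theorem 4]{mitra} already imply forgetting at small step-sizes.

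\medskip
$\bullet$ \textbf{Q-learning with Linear Function Approximation.} For a transition $X=(s,a,r,s')$, features $\phi$, and discount factor $\gamma\in(0,1)$, the update is
\[
g(\theta;X)=\Big(r+\gamma\max_{a'}\langle\phi(s',a'),\theta\rangle-\langle\phi(s,a),\theta\rangle\Big)\phi(s,a).
\]
Suppose Assumptions~\ref{a:chain} and~\ref{a:mono} hold. Near $\theta^*$, only actions that are greedy for $\theta^*$ attain the maximum. By Lemma~\ref{lem:classes}(a), Theorems~\ref{thm:main} and~\ref{thm:stat} apply provided that
\begin{equation}\label{eq:ties}
\Gamma\big(\phi(s',a_1)-\phi(s',a_2)\big)\ne0
\end{equation}
whenever $a_1,a_2$ are both greedy at $s'$ and have different features. This is vacuous if there are no ties. It also holds if $\E_\pi[\phi\phi^\top]\succ0$ and the rewards contain independent, centered, finitely valued additive noise of variance $\nu>0$, because then $\Gamma\succeq\nu\,\E_\pi[\phi\phi^\top]$.

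Condition \eqref{eq:ties} cannot be dropped. Take states $s\in\{\pm1\}$ and one feature. The behavior policy chooses uniformly between keeping the state, with reward $0$, and flipping it, with reward $-1$. Both actions have feature $\gamma s$. Two further actions, which the behavior policy does not play, have features $1$ and $-1$. Then
\[
g(\theta;X)=\frac\gamma2(s'-s)+\gamma^2(s|\theta|-\theta),\qquad\bar g(\theta)=-\gamma^2\theta .
\]
Assumptions~\ref{a:chain}--\ref{a:mono} hold, but the noise telescopes, so $\Gamma=0$. For every $c\in[-1,1]$, the sequence $\theta_t=\frac{\alpha\gamma}2(s_t+c)$ satisfies $s_t|\theta_t|=\theta_t$, and hence solves \eqref{eq:SA}. At every step-size, there are thus runs that keep a constant distance, and a continuum of stationary laws.

\medskip
$\bullet$ \textbf{General Lipschitz Updates.} It remains to decide whether $\Gamma\succ0$ suffices without any structure beyond Lipschitz continuity. Let the states $s_t=(b_t,\xi_t)$ be i.i.d.\ and uniform on $\{\pm1\}\times\{\pm1,\pm3\}^2$. As in TD learning, the data are the overlapping tuples $X_t=(s_t,s_{t+1})$. For $\theta=(\theta(1),\theta(2))$ and a Lipschitz function $f:\R\to\R$ with $f(0)=0$, set
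\begin{equation}\label{eq:example}
g(\theta;X_t)=-\theta+\xi_t+\sqrt2\,(b_{t+1}-b_t)\begin{pmatrix}1\\1\end{pmatrix}+b_t\begin{pmatrix}f(\theta(2))\\ f(\theta(1))\end{pmatrix}.
\end{equation}
Whatever $f$ is, we have $\bar g(\theta)=-\theta$ and $\Gamma=5I$, and $X_{t+2}$ is independent of $X_t$. In particular, Assumptions~\ref{a:chain}--\ref{a:mono} hold.

\begin{theorem}[\textbf{Chaos with Non-degenerate Noise}]\label{thm:chaos}
There are an everywhere differentiable Lipschitz function $f$ with $|f(z)|\le z^2$, step-sizes $\alpha_j\to0$, and numbers $\delta_j>0$ with the following property. For the update \eqref{eq:example} with step-size $\alpha_j$, and for every pair $\theta_0\ne\theta'_0$,
\[
\limsup_{t\to\infty}\|\theta_t-\theta'_t\|\ge\delta_j\qquad\text{almost surely.}
\]
\end{theorem}

The proof is in the Appendix; here is the idea. We build $f$ from a band of frequencies $\omega(1-\alpha)^k$. One step of the recursion passes the phase at each frequency to its neighbor in the band. We choose $\omega$ so that the noise $\xi_t$ affects only the phase entering the band, while the telescoping term cancels the sign $b_t$ in front of $f$. The runs then experience two random shears that stay correlated for order $1/\alpha$ steps. This is long enough to overcome the contraction.

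That random shears separate nearby points is classical~\cite{baxendale,pierre}, as is the link between infinitesimal expansion and the two-point motion~\cite{bs}. Frequencies that resonate with many powers of a contraction ratio go back to Erd\H{o}s's work on Bernoulli convolutions~\cite{erdos}. We combine these ideas inside an update whose steady-state direction is exactly linear.

\begin{remark}\label{rem:uniform}
Keeping only the $j$th term in the construction of $f$ gives a $C^\infty$ update that fails to forget at step-size $\alpha_j$, with a Lipschitz constant bounded independently of $j$. Hence, even for smooth updates, $\alpha_0$ in Theorem~\ref{thm:main} cannot be chosen in terms of $d,L,\beta,\sigma,\Gamma$ and the chain alone. The separations $\delta_j$ that we obtain are smaller than $\alpha_j$, so they are invisible to the mean-square bounds.
\end{remark}

\textbf{Main Takeaway.} Lipschitz continuity and strong monotonicity control the distance from a run to the root. The distance between two runs also depends on how the noise meets the irregularities of the update. Noise that crosses the kinks suffices for piecewise smooth updates, while even isotropic noise can fail for Lipschitz ones.

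\section{Conclusion}
We proved exponential forgetting for unprojected Markovian SA under a local condition that covers the common nonsmooth updates, and we showed that non-degenerate noise cannot replace this condition. Three questions remain.
\begin{enumerate}
\item Theorem~\ref{thm:chaos} rules out the merging of runs, but it does not exhibit two stationary laws. We do not know whether $\Gamma\succ0$ forces a unique stationary law at small step-sizes for every Lipschitz update.
\item For piecewise affine updates, it would be useful to find the sharp dependence of $\alpha_0$ on the number of kinks and on the noise variance across them.
\item Our counterexample is tuned to a sequence of step-sizes. Can a fixed Lipschitz update with $\Gamma\succ0$ fail to forget at every small step-size?
\end{enumerate}

\appendix
\section{Omitted Proofs}
\noindent\textbf{Proof of Lemma~\ref{lem:classes}.} Fix sequences as in Definition~\ref{def:flat}, and write $B_k=B(z_k+\rho_kG,\delta_k\rho_k)$. To prove convergence in probability, we may start from any subsequence and pass to further deterministic subsequences.

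(a) For each pair with $n_{ij}\ne0$, arrange that $(f_i-f_j)(z_k)/\rho_k\to c_{ij}\in[-\infty,\infty]$. Uniformly on $B_k$, the function $(f_i-f_j)/\rho_k$ then tends to $c_{ij}+\langle n_{ij},G\rangle$. This limit is almost surely nonzero, since $n_{ij}^\top\Gamma n_{ij}>0$. So, for large $k$, no such pair agrees anywhere on $B_k$.

Group the indices by the value of $\nabla f_i(\theta^*)$. For each group, consider the points of $B_k$ where $f$ agrees with some member of the group. These sets are relatively closed, are disjoint, and cover $B_k$. By connectedness, a single group, with gradient $a$, covers $B_k$. Since $\nabla f=\nabla f_i$ almost everywhere on $\{f=f_i\}$, we get $\operatorname{ess\,sup}_{B_k}\|\nabla f-a\|\to0$.

(b) The functions $F_k(u)=(f(z_k+\rho_ku)-f(z_k))/\rho_k$ are convex and uniformly Lipschitz on balls that exhaust $\R^d$. Along a subsequence, they converge locally uniformly to a convex function $F$. As $G$ has a density, $F$ is almost surely differentiable at $G$. If $u_k\to G$ and $p_k\in\partial F_k(u_k)$, the subgradient inequality shows that every limit point of the bounded sequence $p_k$ lies in $\partial F(G)=\{\nabla F(G)\}$. Thus the gradients of $f$ on $B_k$ converge uniformly to $\nabla F(G)$.

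(c) Fix $\eta>0$, and cover the range of $\nabla f$ near $\theta^*$ by finitely many disjoint half-open cubes of diameter $\eta$. Their preimages, together with the null set where $f$ is not differentiable, partition a ball around $\theta^*$. These sets are semialgebraic by the Tarski--Seidenberg theorem~\cite[Chapter 2]{bcr}. Their boundaries therefore lie in the zero set of a nonzero polynomial $Q$. On any sub-ball that avoids this zero set, $\nabla f$ stays in one cube, so the oscillation is at most $\eta$.

Normalize the polynomials $u\mapsto Q(z_k+\rho_ku)$ to have coefficient vectors of norm one. Along a subsequence, they converge to a nonzero polynomial, which almost surely does not vanish at $G$. Hence $B_k$ eventually avoids $\{Q=0\}$. Since $\eta$ was arbitrary, $f$ is flat. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:chaos}.} The notation in this proof is local, except that $\Delta_t=\theta_t-\theta_t'$ as before. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We will choose a large constant $R\ge1$, and then a small constant $\kappa>0$. Constants in $O(\cdot)$ depend only on $\chi$ and $R$, while $C_0$ and $C_1$ depend only on $\chi$.

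For a transcendental step-size $\alpha\le\kappa^8$, put
\[
\lambda=1-\alpha,\qquad\eps=\alpha\kappa^{-5},\qquad m=\lceil\kappa/\eps\rceil,\qquad n=2m .
\]
We will repeatedly use the bounds
\begin{equation}\label{eq:scales}
\eps\le\kappa^3,\qquad\kappa\le\eps m\le2\kappa,\qquad\alpha m\le2\kappa^6,\qquad1/m\le\kappa^2 .
\end{equation}
Steps 1--3 build a function adapted to $\alpha$. Steps 4 and 5 combine these functions into a single $f$.

\medskip
\textbf{Step 1: A function with many frequencies and bounded derivatives.} Let $S$ be the left shift on the space $\ell^2$ of complex sequences $w=(w_0,w_1,\dots)$, viewed as a real Hilbert space. Define
\[
\Psi_0(w)=\chi(\|w\|/R)\operatorname{Im}w_0,\qquad\Psi_{j+1}(w)=\frac{d}{dy}\Psi_j(e^{2\ii yS}w)\Big|_{y=0}.
\]
Each $\Psi_j$ is odd and vanishes for $\|w\|\ge2R$. For $j\le3$, its supremum and Lipschitz constant are $O(1)$. Direct differentiation shows that $\Psi_1(w)=2\operatorname{Re}w_1$ for $\|w\|<R$, and that $|\Psi_1(w)|\le(2+4\|\chi'\|_\infty)\|w\|$ everywhere. Consequently,
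\begin{equation}\label{eq:trunc}
|\Psi_1(w)-2\operatorname{Re}w_1|\le(4+4\|\chi'\|_\infty)\,\|w\|^2/R .
\end{equation}
The vectors $\mathbf e_k=(2^{-j}\lambda^{jk})_{j\ge0}$ satisfy $2S\mathbf e_k=\lambda^k\mathbf e_k$ and $\|\mathbf e_k\|^2\le4/3$. Set
\[
W(y)=\frac1{\sqrt m}\sum_{k=0}^{m-1}e^{\ii\lambda^ky}\,\mathbf e_k,\qquad u(y)=\Psi_0(W(y)),\qquad f_\alpha(z)=\frac{u(\omega z)}{\kappa^5\omega},
\]
where $\omega>0$ is chosen in Step 2. Since $W'=2\ii SW$, we have $u^{(j)}=\Psi_j\circ W$. In particular, $u,u',u'',u'''$ are all $O(1)$, regardless of $m$.

\medskip
\textbf{Step 2: Choosing the frequency.} Kronecker's theorem~\cite[Theorem 444]{hw} states that if $a_1,\dots,a_J$ are linearly independent over $\mathbb Q$, then $(e^{\ii\omega a_1},\dots,e^{\ii\omega a_J})$ approximates any point of the torus, to any accuracy, for some arbitrarily large $\omega$. Since $\lambda$ is transcendental, the numbers $\alpha\lambda^l$ and $2\sqrt2\,\alpha\lambda^l$, $0\le l\le3m$, are linearly independent over $\mathbb Q$. So there are arbitrarily large $\omega$ for which, to any prescribed accuracy,
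\begin{equation}\label{eq:kron}
e^{\ii\omega\alpha\lambda^l}\approx\begin{cases}e^{\ii\pi/4},&l=m-1,\\1,&l\neq m-1,\end{cases}
\qquad e^{2\sqrt2\,\ii\omega\alpha\lambda^l}\approx-1\qquad(0\le l\le3m).
\end{equation}

Fix $b_0$ and $Y_0\in\R^2$. Let $\hat Y_t$ be $\omega$ times the run with $f=0$ started at $Y_0/\omega$. For each coordinate $i\in\{1,2\}$,
\[
\hat Y_t(i)=\lambda^tY_0(i)+\omega\alpha\sum_{s=0}^{t-1}\lambda^{t-1-s}\big(\xi_s(i)+\sqrt2\,(b_{s+1}-b_s)\big).
\]
Put $\zeta_s(i)=e^{\ii\pi\xi_s(i)/4}$ for $s\ge0$, and $\zeta_s(i)=1$ for $s<0$. Substitute the ideal values from \eqref{eq:kron} in $e^{\ii\lambda^k\hat Y_t(i)}$, where $k<m$ and $t\le n$. The factor involving $\xi_s(i)$ becomes $1$ unless $s=t-m+k$. The factors involving the signs multiply to $\prod_{s<t}b_sb_{s+1}=b_0b_t$. Hence, if \eqref{eq:kron} is accurate enough, $b_tW(\hat Y_t(i))$ is within $\kappa^2$ of
\[
Z_t(i)\triangleq\frac{b_0}{\sqrt m}\sum_{k=0}^{m-1}e^{\ii\lambda^{k+t}Y_0(i)}\,\zeta_{t-m+k}(i)\,\mathbf e_k ,
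\]
uniformly in $Y_0$, the data, and $t\le n$. We fix such an $\omega$, which may be as large as we wish. Since the $\Psi_j$ are odd and Lipschitz,
\begin{equation}\label{eq:ideal}
b_t\,u^{(j)}(\hat Y_t(i))=\Psi_j(Z_t(i))+O(\kappa^2),\qquad j\le2,\ t\le n .
\end{equation}

We record the statistics of $Z$. For $s\ge0$, the variables $\zeta_s(i)$ are independent and symmetric, and $\E[\zeta_s(i)^2]=0$. The processes $Z(1)$ and $Z(2)$ are independent, and symmetry gives
\begin{equation}\label{eq:mean}
\E[\Psi_j(Z_n(i))]=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:corr}
c_i\triangleq\frac1m\sum_{s=0}^{n-1}\E\big[\Psi_1(Z_n(i))\Psi_1(Z_s(i))\big]\quad\text{satisfies}\quad\Big|c_i-\frac14\Big|\le\frac{C_0}R+O(\kappa^2).
\end{equation}
Terms with $s<m$ vanish by independence and \eqref{eq:mean}. For $m\le s\le n$, the vector $Z_s(i)$ is a sum of $m$ independent symmetric vectors of squared norm at most $4/(3m)$. Thus $\E\|Z_s(i)\|^4\le3(4/3)^2$. By \eqref{eq:trunc} and the Cauchy--Schwarz inequality, replacing $\Psi_1(w)$ by $2\operatorname{Re}w_1$ in the remaining terms changes $c_i$ by at most $C_0/R$. Now
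\[
2\operatorname{Re}\,(Z_s(i))_1=\frac1{\sqrt m}\sum_{l=s-m}^{s-1}\lambda^{l-s+m}\nu_l,\qquad\nu_l=b_0\operatorname{Re}\big(e^{\ii\lambda^{l+m}Y_0(i)}\zeta_l(i)\big),
\]
where the $\nu_l$ are independent and centered, with variance $1/2$. The sums at times $s$ and $n$ share $s-m$ terms. Their covariance therefore lies between $\lambda^{2m}\frac{s-m}{2m}$ and $\frac{s-m}{2m}$. Since $\frac1m\sum_{s=m}^{n-1}\frac{s-m}{2m}=\frac{m-1}{4m}$, the claim follows from \eqref{eq:scales}.

\medskip
\textbf{Step 3: Nearby runs separate on average.} For $v=(v_1,v_2)\ne0$, let
\[
H(v)=\log(v_1^2+v_2^2)+\log(v_1^4+v_2^4),\qquad H_1=v_2\,\partial_1H,\qquad H_2=v_1\,\partial_2H .
\]
The functions $H_1$ and $H_2$ are smooth and homogeneous of degree zero. A computation gives
\begin{equation}\label{eq:H}
v_2^2\,\partial_1^2H+v_1^2\,\partial_2^2H=2-\frac{8v_1^2v_2^2}{(v_1^2+v_2^2)^2}+\frac{8v_1^2v_2^2}{v_1^4+v_2^4}\ge2 .
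\end{equation}

\begin{lemma}\label{lem:expand}
There is a choice of $R$, depending only on $\chi$, with the following property. Run \eqref{eq:example} with $f=f_\alpha$ from any $b_0,\theta_0,\theta'_0$ such that $0<\|\Delta_0\|\le\kappa^2/\omega$. If $\kappa$ is small enough, then
\[
\E[H(\Delta_{n+1})-H(\Delta_n)]\ge\eps\big(\kappa/4-O(\kappa^2)\big).
\]
\end{lemma}
\begin{proof}
Put $Y_t=\omega\theta_t$. Every coordinate formula below also holds with the two coordinates exchanged. For $t\le n$,
\[
Y_t(2)-\hat Y_t(2)=\eps\sum_{s<t}\lambda^{t-1-s}\,b_s\,u(Y_s(1))=O(\kappa).
\]
Substituting this estimate back into the sum, and using \eqref{eq:scales} and \eqref{eq:ideal}, we find that the sum equals $\eps\sum_{s<t}\Psi_0(Z_s(1))+O(\kappa^2)$. Taylor's formula for $u'$ then gives
\begin{equation}\label{eq:exp1}
b_nu'(Y_n(2))=\Psi_1(Z_n(2))+\eps\,\Psi_2(Z_n(2))\sum_{s<n}\Psi_0(Z_s(1))+O(\kappa^2).
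\end{equation}

Each step changes $\Delta_t$ by $O(\eps)\|\Delta_t\|$. Hence $\|\Delta_t-\Delta_0\|=O(\kappa)\|\Delta_0\|$ and $\omega\|\Delta_t\|=O(\kappa^2)$ for $t\le n$. Since $\alpha=\eps\kappa^5$, it follows that
\begin{equation}\label{eq:lin}
\Delta_{t+1}(1)=\Delta_t(1)+\eps\,b_tu'(Y_t(2))\,\Delta_t(2)+O(\eps\kappa^2)\|\Delta_t\| .
\end{equation}
Let $v=\Delta_0/\|\Delta_0\|$. Sum \eqref{eq:lin} over $t<n$, using $b_tu'(Y_t(i))=\Psi_1(Z_t(i))+O(\kappa)$, and expand $H_1$ around $v$. This yields
\begin{equation}\label{eq:exp2}
H_1(\Delta_n)=H_1(v)+\eps\sum_{s<n}\Big[\Psi_1(Z_s(2))\,v_2^2\partial_1^2H(v)+\Psi_1(Z_s(1))\,v_1\partial_2H_1(v)\Big]+O(\kappa^2).
\end{equation}
Multiply \eqref{eq:exp1} and \eqref{eq:exp2} and take expectations. The product of the two sums, with their factors $\eps$, is $O(\kappa^2)$. By \eqref{eq:mean} and the independence of $Z(1)$ and $Z(2)$, only one of the other explicit terms survives:
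\[
\E\big[b_nu'(Y_n(2))H_1(\Delta_n)\big]=\eps m\,c_2\,v_2^2\partial_1^2H(v)+O(\kappa^2).
\]
Finally, \eqref{eq:lin} at time $n$ and $\eps\le\kappa^2$ give
\[
H(\Delta_{n+1})-H(\Delta_n)=\eps\Big[b_nu'(Y_n(2))H_1(\Delta_n)+b_nu'(Y_n(1))H_2(\Delta_n)+O(\kappa^2)\Big].
\]
The second derivatives of $H$ on the unit circle are bounded by a universal constant. By \eqref{eq:corr} and \eqref{eq:H}, the expectation of the last display is therefore at least $\eps\big[\eps m(1/2-C_1/R)-O(\kappa^2)\big]$. Take $R=\max\{1,4C_1\}$ and use $\eps m\ge\kappa$.
\end{proof}

\textbf{Step 4: One function for a sequence of step-sizes.} Choose transcendental $\alpha_j\le\kappa^8$ decreasing to zero so quickly that the sets
\[
I_j=\{z:\ \kappa^2/2\le|z|/\sqrt{\alpha_j}\le4/\kappa\}
\]
are disjoint. Let $\chi_j:\R\to[0,1]$ be smooth, supported in $I_j$, and equal to $1$ on
\[
J_j=\{z:\ \kappa^2\le|z|/\sqrt{\alpha_j}\le2/\kappa\}.
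\]
In Step 2, take the frequency $\omega_j\ge\max\{1/\alpha_j,\|\chi_j'\|_\infty\}$ so large that $|f_{\alpha_j}(z)|\le\min\{z^2,|z|/2\}$ on $I_j$. Define $f=\sum_j\chi_jf_{\alpha_j}$. This function is smooth away from zero and differentiable at zero, and
\begin{equation}\label{eq:f}
|f(z)|\le\min\{z^2,|z|/2\},\qquad|f'(z)|=O(\kappa^{-5}).
\end{equation}

Fix $j$, drop the subscript, and run \eqref{eq:example} with this $f$ from $\theta_0\neq\theta_0'$ and a fixed $b_0$. By \eqref{eq:f}, we have $\|\theta_{t+1}\|\le(1-\alpha/2)\|\theta_t\|+O(\alpha)$, so both runs are deterministically bounded. Also, $\|\Delta_{t+1}-\Delta_t\|=O(\eps)\|\Delta_t\|$. Thus $\Delta_t\ne0$, and every increment of $H(\Delta_t)$ is $O(\eps)$.

We next show that the event
\[
\mathcal A_t=\big\{2\kappa^2\le|\theta_t(i)|/\sqrt\alpha\le1/\kappa\ \text{ for }i=1,2\big\}
\]
has probability $1-O(\kappa^2)$ for all large $t$. Unroll the recursion and sum the telescoping term by parts:
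\[
\theta_t=\lambda^t\theta_0+M_t+E_t+O(\alpha),\qquad M_t=\alpha\sum_{s<t}\lambda^{t-1-s}\xi_s,
\]
where \eqref{eq:f} gives
\[
\|E_t\|\le\alpha\sum_{s<t}\lambda^{t-1-s}\min\{\|\theta_s\|^2,\|\theta_s\|/2\}.
\]
As $\E\|M_t\|^2\le10\alpha$, the finite number $a=\limsup_t(\E\|\theta_t\|^2)^{1/2}$ satisfies $a\le O(\sqrt\alpha)+a/2$. So $a=O(\sqrt\alpha)$, and in turn $\limsup_t\E\|E_t\|=O(\alpha)$. For large $t$, Chebyshev's inequality gives $\Pp(\|\theta_t\|>\sqrt\alpha/\kappa)=O(\kappa^2)$.

The variable $M_t(i)/\sqrt\alpha$ is a sum of independent centered terms bounded by $3\sqrt\alpha$, and its variance tends to $5/(2-\alpha)$. By the Berry--Esseen theorem, its distribution function is within $O(\sqrt\alpha)$ of the Gaussian one with the same variance. Since $\sqrt\alpha\le\kappa^4$, for large $t$ we obtain
\[
\Pp\big(|\theta_t(i)|<2\kappa^2\sqrt\alpha\big)\le\Pp\big(|M_t(i)|<4\kappa^2\sqrt\alpha\big)+\Pp\big(\|E_t\|>\kappa^2\sqrt\alpha\big)=O(\kappa^2).
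\]
This proves the estimate for $\mathcal A_t$.

\medskip
\textbf{Step 5: The runs do not merge.} Put $\delta=\kappa^2/\omega$. Let $\mathcal F_t$ be generated by $b_0,\dots,b_t$ and $\xi_0,\dots,\xi_{t-1}$. Then $(\theta_t,\theta'_t,b_t)$ is a Markov chain for this filtration.

Suppose that $\mathcal A_t$ holds and $\|\Delta_t\|\le\delta$. Consider the first time $t'\le t+n$, if there is one, at which a coordinate of either run leaves $J$. Between times $t$ and $t'$, the terms $-\theta$ and $f$ move $\theta$ by $O(\alpha n\sqrt\alpha/\kappa)=O(\kappa^5\sqrt\alpha)$. The telescoping term and $\|\Delta_{t'}\|$ are both $O(\alpha)=O(\kappa^4\sqrt\alpha)$. An exit therefore requires
\[
\max_{t<t'\le t+n}\Big|\alpha\sum_{s=t}^{t'-1}\xi_s(i)\Big|\ge\frac{\kappa^2\sqrt\alpha}2\qquad\text{for some }i .
\]
By Kolmogorov's maximal inequality, this has conditional probability $O(\alpha n/\kappa^4)=O(\kappa^2)$. If there is no exit, the two runs agree up to time $t+n+1$ with the runs that use $f_\alpha$ from time $t$ onwards. The increments of $H$ are $O(\eps)$ for both dynamics. Hence Lemma~\ref{lem:expand} gives
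\[
\E[H(\Delta_{t+n+1})-H(\Delta_{t+n})\mid\mathcal F_t]\ge\eps\big(\kappa/4-O(\kappa^2)\big)\qquad\text{on }\mathcal A_t\cap\{\|\Delta_t\|\le\delta\}.
\]
Off this event, the increment is at least $-O(\eps)$. We now fix $\kappa$ small enough, independently of $j$. For a constant $C_2$ depending only on $\chi$ and $R$, and for all large $t$,
\[
\E[H(\Delta_{t+n+1})-H(\Delta_{t+n})]\ge\eps\big(\kappa/8-C_2\,\Pp(\|\Delta_t\|>\delta)\big).
\]
The sequence $\E[H(\Delta_t)]$ is finite and bounded above, so $\limsup_t\Pp(\|\Delta_t\|>\delta)\ge\kappa/(8C_2)$. The event $\mathcal E$ that $\|\Delta_t\|>\delta$ infinitely often thus has probability at least $\kappa/(8C_2)$.

This bound holds for every $b_0$ and every pair of distinct initial points. By the Markov property, $\Pp(\mathcal E\mid\mathcal F_t)\ge\kappa/(8C_2)$ for all $t$. By L\'evy's zero--one law, these conditional probabilities converge to the indicator of $\mathcal E$. Hence $\Pp(\mathcal E)=1$, which proves the theorem with $\delta_j=\kappa^2/\omega_j$.

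The argument used only \eqref{eq:f} and the equality $f=f_{\alpha_j}$ on $J_j$. It therefore applies to $\chi_jf_{\alpha_j}$ alone, as claimed in Remark~\ref{rem:uniform}. \qed

\end{document}
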